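\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{On Girth and Expansion in Left Regular Tanner Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of a theorem of Chilappagari, Nguyen,
Vasic and Marcellin: in a $\gamma$-left regular Tanner graph with
$\gamma\geq 4$ and girth $2g'$, every nonempty set of $k<n_0(\gamma/2,g')$
variable nodes has more than $3\gamma k/4$ neighbors, where $n_0$ is the Moore
bound. The original proof quotes the Moore bound for irregular graphs, which in
turn rests on a random walk and on convexity estimates. That bound is not
assumed here. Instead, the classical tree count is averaged with weights taken
from one eigenvector, and the inequality $2yz\leq y^2+z^2$ completes the
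argument for odd and even $g'$ together. The corresponding expansion theorem for
generalized LDPC codes with a $t$-error correcting sub-code, valid when
$\gamma t/(t+1)\geq 2$, is obtained from the same proof.
\end{abstract}

\begin{IEEEkeywords}
Low-density parity-check codes, girth, expansion, Moore bound, non-backtracking
walks
\end{IEEEkeywords}

\section{Introduction}\label{section1}

Worst case guarantees for the iterative decoding of low-density parity-check
(LDPC) codes \cite{gallager} are commonly derived from expansion properties of
the Tanner graph \cite{tanner}. Sipser and Spielman \cite{spielman} proved that,
for column weight $\gamma$, bit flipping corrects a number of errors
proportional to the size up to which all sets of variable nodes expand by a
factor greater than $3\gamma/4$. Expansion is difficult to verify for a given
code, whereas girth is easy to compute. Chilappagari \textit{et al.}
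\cite{cnvm} connected the two. Their main theorem \cite[Theorem 3]{cnvm} states
that for $\gamma\geq4$ and girth $2g'$, this expansion is present in all sets
smaller than the Moore bound $n_0(\gamma/2,g')$. From it they deduced that bit
flipping corrects all patterns of fewer than $n_0(\gamma/2,g')/2$ errors.

The proof in \cite{cnvm} is a reduction, and its difficulty lies in the result
to which it reduces. Alon, Hoory and Linial \cite{ahl} proved that a graph with
average degree at least $d\geq2$ and girth $g$ has at least $n_0(d,g)$ nodes.
They removed the nodes of degree less than two, ran a stationary
non-backtracking random walk on the remainder, and estimated the number of walks
by the weighted inequality of arithmetic and geometric means and the convexity
of $x\log(x-1)$. Babu and Radhakrishnan \cite{babu} recast this argument in
terms of entropy.

Eigenvalue methods have also been applied to the problem. Hsieh, Kothari and
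Mohanty \cite[Appendix A]{hkm} bounded the girth of a graph with $n$ nodes and
average degree $d>2$ by about $2\log_{d-1}n$, by testing a matrix inequality on
the all-ones vector. Hsieh \textit{et al.} \cite[Theorem 7.4]{hmmp} replaced
$d-1$ by the spectral radius of the non-backtracking matrix. Hoory \cite{hoory}
used the Perron eigenvector of that matrix to estimate, up to a constant factor,
the Moore bound for lifts of a graph. These works are the closest to the present
one in method. Their eigenvalue bounds give the correct exponential rate, but
the theorem of \cite{cnvm} requires the exact value of $n_0$.

This paper proves the theorem of \cite{cnvm} at full strength without using any
of these results. There are three steps: (a) as in \cite{cnvm}, a set that fails
to expand is turned into a graph with many edges and no short cycle; (b) an
eigenvector of a symmetric matrix provides weights on the directed edges of this
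graph that grow by exactly the same factor at every step; and (c) the classical
tree count is averaged against the \emph{squares} of these weights. Steps (a)
and (b) use known constructions. Step (c) is the one that we have not seen
applied to this problem. It gives the exact bound with no removal of nodes, no
random walk and no convexity estimate.

Section \ref{section2} fixes the notation. Section \ref{section3} contains the
proof, and Section \ref{section4} applies the result to generalized LDPC (GLDPC)
codes. Section \ref{section5} compares the argument with the earlier one.

\section{Preliminaries}\label{section2}

This section collects the notation and the one standard fact from linear algebra
that the proof requires.

\subsection{Graph Theory Notation}

Graphs are finite and have no loops. Parallel edges are allowed, and two of them
form a cycle of length two. The girth is the least length of a cycle. A Tanner
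graph is a bipartite graph without parallel edges, whose two parts are called
variable nodes and check nodes. It is $\gamma$-left regular when each variable
node has $\gamma$ neighbors. For a set $S$ of variable nodes, $N(S)$ is the set
of checks with a neighbor in $S$.

\subsection{The Moore Bound}

For real $d\geq2$ and integer $g\geq 2$, the Moore bound $n_0(d,g)$ is defined
by
\[
n_0(d,2r)=2\sum_{i=0}^{r-1}(d-1)^i,\qquad
n_0(d,2r+1)=1+d\sum_{i=0}^{r-1}(d-1)^i .
\]
Writing $d=1+(d-1)$ in the second formula brings both to the form
\begin{equation}\label{moore}
n_0(d,g)=\sum_{i=0}^{\lceil g/2\rceil-1}(d-1)^i+
\sum_{i=0}^{\lfloor g/2\rfloor-1}(d-1)^i .
\end{equation}
In particular, $n_0(d,g)$ is nondecreasing in $d$, and $n_0(2,g)=g$.

\subsection{Symmetric Matrices}

The largest eigenvalue of a real symmetric matrix $M$ has a real eigenvector and
equals the maximum of $x^TMx/x^Tx$ over real $x\neq0$ (see \cite{horn}).
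Consequently, it depends continuously on $M$.

\section{From Girth to Expansion}\label{section3}

We introduce an auxiliary graph and the walks to be counted in it, and then
prove the theorem.

\subsection{Definitions}

\begin{defn}\label{defH}
Let $S$ be a set of variable nodes in a $\gamma$-left regular Tanner graph $G$
of girth $2g'$. For each $c\in N(S)$, mark one edge joining $c$ to $S$. The
\textit{contracted graph} $H$ is obtained from the subgraph induced by
$S\cup N(S)$ by contracting the marked edges. Thus $H$ has node set $S$, and an
unmarked edge $(v,c)$ becomes an edge between $v$ and the node into which $c$ is
merged.
\end{defn}

\textit{Notes:}
\begin{enumerate}
\item $H$ has $\gamma|S|-|N(S)|$ edges.
\item $H$ has no cycle shorter than $g'$. Indeed, a cycle of length $\ell$ in
$H$ comes from $\ell$ unmarked edges of $G$. Together with the marked edges at
their checks, these form a subgraph of $G$ that has at most $2\ell$ edges and
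contracts to the cycle. A forest contracts to a forest, so this subgraph
contains a cycle, and $2\ell\geq2g'$.
\item This is the inverse edge-vertex incidence graph of \cite{cnvm}, described
as a contraction.
\end{enumerate}

\begin{defn}\label{defW}
Each edge of $H$ gives two opposite \textit{arcs}, and $\bar e$ denotes the
reverse of the arc $e$. An arc $e'$ \textit{follows} $e$ if $e'$ starts where
$e$ ends and $e'\neq\bar e$. A walk is \textit{non-backtracking} if each of its
arcs after the first follows the preceding one. For $i\geq0$, let $W_i$ be the
set of non-backtracking walks $(e_0,\ldots,e_i)$, and let $w_i(e)$ be the number
of them with $e_0=e$.
\end{defn}

\textit{Notes:}
\begin{enumerate}
\item By reversal, the number of walks in $W_i$ with $e_i=e$ is $w_i(\bar e)$.
\item Two different non-backtracking walks with the same initial node and the
same final node have at least $g'$ arcs in total (one walk may be empty).
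Otherwise their edges form a forest, in which a non-backtracking walk is the
unique path between its ends.
\end{enumerate}

\subsection{The Main Theorem}

It costs nothing to carry a free parameter $d$. The last sentence of the
following statement is \cite[Theorem 3]{cnvm}.

\begin{te}\label{main}
Let $G$ be a $\gamma$-left regular Tanner graph of girth $2g'$, and let
$d\geq2$ be real. Every set $S$ of $k$ variable nodes with
$1\leq k<n_0(d,g')$ satisfies
\[
|N(S)|>(\gamma-d/2)\,k .
\]
In particular, if $\gamma\geq4$ and $1\leq k<n_0(\gamma/2,g')$, then
$|N(S)|>3\gamma k/4$.
\end{te}

\begin{IEEEproof}
Suppose that $|S|=k\geq1$ and $|N(S)|\leq(\gamma-d/2)k$. We show that
$k\geq n_0(d,g')$. The contracted graph $H$ has $k$ nodes, $m\geq dk/2$ edges
and no cycle shorter than $g'$. If $d=2$, then $m\geq k$, so $H$ has a cycle and
$k\geq g'=n_0(2,g')$. Assume from now on that $d>2$, and put
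$a=\lceil g'/2\rceil$ and $b=\lfloor g'/2\rfloor$. The first lemma is the
classical tree count.

\begin{lema}\label{count}
For every arc $e$ of $H$,
\[
T(e):=\sum_{i=0}^{a-1}w_i(e)+\sum_{i=0}^{b-1}w_i(\bar e)\leq k .
\]
\end{lema}

\begin{IEEEproof}
Suppose that two of the walks counted by $T(e)$ end at the same node. If they
have the same first arc, delete it from both, leaving at most $2(a-1)<g'$ arcs
in total. If one begins with $e$ and the other with $\bar e$, delete the first
arc of the latter, which then does not begin with $e$. This leaves at most
$a+b-1<g'$ arcs. In either case we obtain two different walks with the same
initial and final nodes, contrary to Note 2 after Definition \ref{defW}. Hence
the walks end at $T(e)$ different nodes.
\end{IEEEproof}

In a $d$-regular graph, exactly $d-1$ arcs follow each arc. The second lemma is
a weighted substitute for this property.

\begin{lema}\label{weights}
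There are a real number $\mu\geq d-1$ and a real function $f$ on the arcs of
$H$, not identically zero, such that for every arc $e$,
\begin{equation}\label{eigen}
\sum_{e'\text{ follows }e}f(e')=\mu f(e).
\end{equation}
\end{lema}

\begin{IEEEproof}
Let $A$ be the adjacency matrix of $H$, with edges counted by multiplicity, and
let $D$ be the diagonal matrix of degrees. Let $\theta(s)$ be the largest
eigenvalue of $sA-D$. The all-ones vector gives $\theta(s)\geq(s-1)\,2m/k$.
At $s=d-1$ this yields $\theta(s)\geq(d-2)d=s^2-1$. For large $s$ we have
$\theta(s)<s^2-1$, since $\theta$ grows at most linearly. By continuity, there
are $\mu\geq d-1>1$ and a real vector $x\neq0$ with
\[
(\mu A-D)x=(\mu^2-1)x .
\]
For an arc $e$ from $u$ to $v$, put $f(e)=\mu x_v-x_u$. The sum of $f$ over all
arcs leaving a node $v$ is $((\mu A-D)x)_v=(\mu^2-1)x_v$. This is nonzero for
some $v$, so $f$ is not identically zero. Moreover, for $e$ from $u$ to $v$,
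omitting $\bar e$ from the sum gives
\[
\sum_{e'\text{ follows }e}f(e')=(\mu^2-1)x_v-(\mu x_u-x_v)
=\mu(\mu x_v-x_u)=\mu f(e).
\]
\end{IEEEproof}

We now combine the lemmas. Let $F=\sum_e f(e)^2>0$. Applying (\ref{eigen})
$i$ times shows that $\mu^if(e)$ is the sum of $f(e_i)$ over the walks in $W_i$
with $e_0=e$. Multiply by $2f(e)$ and sum over all arcs $e$. Then
\begin{align}
2\mu^iF=\sum_{W_i}2f(e_0)f(e_i)
&\leq\sum_{W_i}\bigl(f(e_0)^2+f(e_i)^2\bigr)\nonumber\\
&=\sum_e f(e)^2\bigl(w_i(e)+w_i(\bar e)\bigr),\label{squares}
\end{align}
where the last equality uses Note 1 after Definition \ref{defW}. Sum
(\ref{squares}) over $0\leq i<a$, sum it again over $0\leq i<b$, and add the
results. By (\ref{moore}) and Lemma \ref{count},
\[
2\,n_0(\mu+1,g')\,F\leq\sum_e f(e)^2\bigl(T(e)+T(\bar e)\bigr)\leq2kF .
\]
Therefore $k\geq n_0(\mu+1,g')\geq n_0(d,g')$, as required. The last assertion
of the theorem is the case $d=\gamma/2$.
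\end{IEEEproof}

\textit{Remarks:}
\begin{enumerate}
\item Equation (\ref{eigen}) says that $f$ is an eigenvector of the
non-backtracking matrix. The passage from $x$ to $f$ is a standard part of the
theory of the Ihara--Bass formula \cite{bass,afh}, and the use of the all-ones
vector in this setting appears in \cite[Appendix A]{hkm}. Inequality
(\ref{squares}) is an instance of the classical idea of bounding a real
eigenvalue through the symmetric part of a matrix \cite{bendixson}.
\item The argument used only the order, the number of edges and the girth of
$H$, so it also proves the theorem of \cite{ahl}. It shows further that a graph
of girth $g$ has at least $n_0(\mu+1,g)$ nodes for every real eigenvalue
$\mu\geq1$ of its non-backtracking matrix.
\end{enumerate}

\section{Generalized LDPC Codes}\label{section4}

In a GLDPC code \cite{tanner}, each check node enforces a sub-code in place of a
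single parity check. For a sub-code that corrects $t$ errors, the analysis of
parallel bit flipping in \cite{cnvm} calls for an expansion factor greater than
$\gamma(t+2)/(2(t+1))$. The corresponding girth condition
\cite[Theorem 8]{cnvm} is another case of Theorem \ref{main}.

\begin{cor}
Let $G$ be a $\gamma$-left regular Tanner graph of girth $2g'$, and let $t$ be a
positive integer with $\gamma t/(t+1)\geq2$. Every set $S$ of $k$ variable nodes
with $1\leq k<n_0(\gamma t/(t+1),g')$ satisfies
\[
|N(S)|>\frac{t+2}{2(t+1)}\,\gamma k .
\]
\end{cor}

\begin{IEEEproof}
Take $d=\gamma t/(t+1)$ in Theorem \ref{main}.
\end{IEEEproof}

\section{Concluding Remarks}\label{section5}

The expansion bounds obtained here are those of \cite{cnvm}; the contribution is
the proof. It shares the auxiliary graph and the tree count with the route
through \cite{cnvm} and \cite{ahl}. In the reduction, the exact edge count
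$\gamma|S|-|N(S)|$ takes the place of the reduced graph, the extremal function
and the two lemmas of \cite{cnvm}.

The larger saving is in the treatment of irregular degrees. The removal of low
degree nodes, the stationary distribution, the weighted mean or entropy
inequality, the convexity of $x\log(x-1)$ and the separate cases for odd and
even girth all disappear. They are replaced by one application of the
intermediate value theorem to an eigenvalue, the identity (\ref{eigen}), and
$2yz\leq y^2+z^2$. Since this last inequality holds for all real numbers, the
signs of the weights are irrelevant. The proof therefore needs neither the
Perron--Frobenius theorem nor any assumption on the connectivity or minimum
degree of $H$.

\end{document}
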